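# Distributed Gradient Flow: Spurious Limits and the Exact Worst-Case Noise Threshold for Lipschitz Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed gradient flow (DGF) is a continuous-time method by which a network of agents minimizes a sum of private functions. We show that when these functions are nonsmooth, DGF can converge from an open set of initial states to a point where the sum is smooth and has nonzero gradient. We then determine how much Brownian noise rules this out. Let the gradient and consensus weights be $\alpha_t\propto t^{-\tau_\alpha}$ and $\beta_t\propto t^{-\tau_\beta}$, with $0\le\tau_\beta<\tau_\alpha<1$. Let the gradient noise have intensity $\sigma_t$, with $\alpha_t\sigma_t^2$ decreasing at least polynomially. The worst-case threshold is
$$(1-\tau_\alpha)\,\lambda_2\,\beta_t\sigma_t^2\log t=\Lambda^2,$$
where $\lambda_2$ is the algebraic connectivity of the graph and $\Lambda^2$ is the sum of the agents' squared Lipschitz constants. Strictly below it, some objectives produce a noncritical limit with positive probability. Strictly above it, bounded trajectories almost surely approach the limiting (Mordukhovich) critical set, outside a set of times of density zero. No times need be excluded if $\beta_t\sigma_t^2$ stays bounded away from zero. These guarantees require no chain rule, Sard condition, or tameness. For a semialgebraic sum and sufficiently slow decay of $\alpha_t\sigma_t^2$, bounded trajectories approach local minima in the same density sense.

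## I. Introduction

Consider $N$ agents, linked by a communication graph, who wish to minimize
$$f(x):=\sum_{n=1}^N f_n(x),\tag{1}$$
when only agent $n$ can evaluate $f_n:\mathbb R^d\to\mathbb R$. In *distributed gradient flow* (DGF), each agent descends its own function while being pulled toward its neighbors, and the pull gradually dominates. Swenson, Murray, Poor, and Kar [1] studied this process for nonsmooth, nonconvex objectives, with ReLU networks as a motivating case. The most basic question is whether the agents find a critical point of $f$.

This paper makes three contributions, all for continuous-time dynamics with power-law weights. The first is that the answer can be no, even for two piecewise quadratic functions whose sum is a strongly convex quadratic (Theorem 2).

The mechanism is as follows. Let $\gamma$ be the ratio of the consensus weight to the gradient weight. Agents with different gradients settle about $1/\gamma$ apart, which lowers the energy of the network by an amount of order $1/\gamma$. To enter a region where their gradients agree, they must pay this energy back. For smooth objectives the cost is spread over a fixed distance, and the resulting force vanishes as $\gamma\to\infty$. At a kink it is spread over a distance of order $1/\gamma$, so the force persists.

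The second and main contribution is the exact amount of noise that removes such traps, in the worst case over objectives with a given Lipschitz bound (Theorems 4 and 5). Above the threshold, bounded trajectories spend asymptotically all of their time near critical points of $f$. Local Lipschitz continuity is the only regularity required, and criticality holds in the limiting sense, which is stronger than Clarke's. The noise involved is much weaker than in simulated annealing: its temperature decays polynomially.

The third contribution concerns saddle points (Theorem 7). If the temperature decays slowly enough, bounded trajectories spend a vanishing fraction of time near strict saddles. If $f$ is semialgebraic, a dimension-dependent decay rate gives the same conclusion at every point that is not a local minimum. The structural conditions concern only the sum $f$.

### A. Setup and Main Results

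**Assumption A.1.** Every $f_n$ is locally Lipschitz.

**Assumption A.2.** The agents, $N\ge2$ in number, form a connected simple graph.

Let $\Omega_n$ be the set of neighbors of agent $n$, let $L$ be the graph Laplacian, and let $\lambda_2$ be its smallest positive eigenvalue. For $t\ge t_0\ge 2$ we study
$$d\mathbf x_n=\beta_t\sum_{\ell\in\Omega_n}(\mathbf x_\ell-\mathbf x_n)\,dt-\alpha_t\nabla f_n(\mathbf x_n)\,dt+\alpha_t\sigma_t\,dW_n,\tag{2}$$
where the $W_n$ are independent standard Brownian motions in $\mathbb R^d$.

Unless stated otherwise, $\sigma_t$ is deterministic, continuous, and positive. The gradients exist almost everywhere and are locally bounded, so (2) has a pathwise unique strong solution up to a possible explosion time [16]. When $\sigma\equiv0$, we replace $\nabla f_n$ by the Clarke gradient and recover the differential inclusion of [1].

**Assumption A.3.** $\alpha_t=\alpha t^{-\tau_\alpha}$ and $\beta_t=\beta t^{-\tau_\beta}$, where $\alpha,\beta>0$ and $0\le\tau_\beta<\tau_\alpha<1$.

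A vector $v$ is a *Fréchet subgradient* of $f$ at $x$ if $f(x')\ge f(x)+\langle v,x'-x\rangle+o(\|x'-x\|)$.

**Definition 1.** A point $x$ is *critical* for $f$ if there are points $x_k\to x$ and Fréchet subgradients $v_k$ of $f$ at $x_k$ with $v_k\to0$. The closed set of such points is denoted $\mathrm{CP}_f$.

This is limiting, or Mordukhovich, criticality [17]. It implies Clarke criticality. The converse fails, for example for $-|x|$ at the origin.

Our results are governed by the *noise index*
$$\kappa_t:=(1-\tau_\alpha)\,\lambda_2\,\beta_t\sigma_t^2\log t.\tag{3}$$

**Theorem 2 (A Spurious Limit).** *Suppose Assumption A.3 holds. Take two neighboring agents on $\mathbb R$ with*
$$f_1(x)=x^2+x+|x|,\qquad f_2(x)=x^2-|x|,$$
*so that $f(x)=2x^2+x$ and $f'(0)=1$. Let the initial state satisfy $\|(\beta_{t_0}/\alpha_{t_0})\mathbf x(t_0)-(0,1)\|<1/8$.*

*(i) If $\sigma\equiv0$ and $t_0$ is large, every solution converges to $(0,0)$.*

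*(ii) There is $c>0$, depending only on the weights, such that if $\limsup\kappa_t<c$, then the probability of converging to $(0,0)$ tends to one as $t_0\to\infty$.*

This example meets the hypotheses of [1, Theorem 3], which allow the weights to be shifted in time. That theorem asserts convergence to Clarke critical points of $f$, and is therefore incorrect as stated. Its proof in effect identifies the Clarke gradient of $f$ with the sum of the Clarke gradients of the $f_n$. This is valid for Clarke regular functions, but not in general. The example does not bear on the stable-manifold theorem of [1]. Part (ii) shows that noise of bounded intensity does not help when $\tau_\beta>0$.

For the positive results we need the perturbation to fade.

**Assumption A.4.** The function $t\mapsto\alpha_t\sigma_t^2$ is $C^1$, eventually nonincreasing, and $O(t^{-\varepsilon_0})$ for some $\varepsilon_0>0$.

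For instance, $\sigma_t^2=c\,t^{\tau_\beta}/\log t$ satisfies this assumption and makes $\kappa_t$ constant.

**Definition 3.** A curve $x(t)$ *converges essentially* to a set $S$ if $\operatorname{dist}(x(t),S)\to0$ as $t\to\infty$ outside a measurable set of times $E$ with $\int_E dt/t<\infty$.

Such a set $E$ has density zero. Given an open ball $B\subset\mathbb R^d$, put
$$\Lambda_B^2:=\sum_{n=1}^N\operatorname{Lip}(f_n|_B)^2 .$$
Let $\mathcal E_B$ be the event that the solution exists for all time and all agents eventually remain in a compact subset of $B$. Remark 15 gives a simple condition under which this event has probability one.

**Theorem 4 (Above the Threshold).** *Suppose Assumptions A.1–A.4 hold. For every initial condition and every open ball $B$, the following hold almost surely on $\mathcal E_B$.*

*(i) $\|\mathbf x_n(t)-\mathbf x_\ell(t)\|\to0$ for all $n,\ell$.*

*(ii) If $\liminf\kappa_t>\Lambda_B^2$, each $\mathbf x_n(t)$ converges essentially to $\mathrm{CP}_f$. In particular, if it has a limit, the limit is critical.*

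*(iii) If $\liminf\beta_t\sigma_t^2>0$, then $\operatorname{dist}(\mathbf x_n(t),\mathrm{CP}_f)\to0$ for each $n$.*

The constant in (ii) is best possible on every graph and in every dimension.

**Theorem 5 (Below the Threshold).** *Suppose Assumptions A.2–A.3 hold, let $d\ge1$ and $\Lambda>0$, and suppose $\limsup\kappa_t<\Lambda^2$. There are coercive Lipschitz functions $f_n$ with $\sum_n\operatorname{Lip}(f_n)^2\le\Lambda^2$, and a point $x^*$, such that:*

*(i) $f$ is convex and $C^1$, and $\nabla f(x^*)\ne0$;*

*(ii) from every initial condition, all agents converge to $x^*$ with positive probability.*

These functions depend on the graph and on the weight and noise schedules. Unlike those in Theorem 2, they are not semialgebraic. Theorems 4 and 5 together give the following.

**Corollary 6 (Exact Threshold).** *Suppose Assumptions A.2–A.4 hold and $\kappa_t\to\kappa\in[0,\infty]$. Call a class of objectives safe if, for each of its members, the agents converge to a noncritical point with probability zero. For $\Lambda>0$ with $\Lambda^2\ne\kappa$, the class defined by $\sum_n\operatorname{Lip}(f_n)^2\le\Lambda^2$ is safe if and only if $\kappa>\Lambda^2$. The class of all locally Lipschitz objectives is safe if and only if $\kappa=\infty$.*

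We turn to saddle points. Call a critical point a *strict saddle* if $f$ is $C^2$ near it and the Hessian there has a negative eigenvalue. The individual $f_n$ need not be differentiable there.

**Theorem 7 (Saddle Point Evasion).** *Suppose Assumptions A.1–A.4 hold, and fix an open ball $B$. Suppose that $\kappa:=\liminf\kappa_t\in(0,\infty]$, that $\alpha_t\sigma_t^2\ge t^{-\tau_T}$ for large $t$, and that*
$$\frac{q\,\tau_T}{1-\tau_\alpha}+\frac{\Lambda_B^2}{\kappa}<1.\tag{4}$$
*Then the following hold almost surely on $\mathcal E_B$.*

*(i) If (4) holds with $q=1$, each agent converges essentially to the set of critical points that are not strict saddles.*

*(ii) If (4) holds with $q=d+2$, and $f|_B$ is semialgebraic or, more generally, definable in an o-minimal structure, each agent converges essentially to the set of local minima of $f$.*

For any weights in Assumption A.3, the conditions on the noise are met by taking $\alpha_t\sigma_t^2=t^{-\tau_T}$ with $\tau_T>0$ small.

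**Organization.** Sections I-B and I-C cover related work and notation. Section II recasts (2) as a penalized diffusion. Section III proves Theorems 4 and 7, and Section IV proves Theorems 2 and 5. Section V concludes, and the Appendix contains elementary noise estimates.

### B. Literature Review

For a single agent, the stochastic subgradient method approaches Clarke critical points under a chain rule and a weak Sard condition, both of which hold for definable functions [5]. For general Lipschitz functions, subgradient dynamics can fail to do so [6]. Noise avoids nonsmooth strict saddles under weak convexity or Clarke regularity [7], [8]. Without regularity, the method with bounded noise can converge to a point that is Clarke critical but not limiting critical [9], [10].

The positive result closest to ours is due to Li and Hu [10]. They show that for a definable objective, the centralized method with Gaussian noise almost surely does not converge to any prescribed point that is not limiting critical. Their result is in discrete time and ours is in continuous time, so neither contains the other. We do not need definability, and the traps studied here have no single-agent counterpart.

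In the distributed setting, [1] treats the flow and [2] its discrete stochastic analogue. Zhang, Xiao, and Liu [3] point out that earlier analysis of decentralized subgradient descent depends on an exact sum rule. They prove convergence to zeros of a conservative field [4] assembled from the agents' fields. That notion admits the spurious limit in Theorem 2. Other methods, such as [11], use randomized smoothing to compute approximately stationary points in the sense of Goldstein. We know of no earlier work that identifies the noise level at which DGF stops having spurious limits.

Our proofs borrow from simulated annealing. Thresholds determined by the depth of a well go back to Hajek [12]. Path arguments for functional inequalities appear in Holley, Kusuoka, and Stroock [13], and the free-energy method in Miclo [14]. The corrector in Section IV-B is an instance of the perturbed test function technique [19]. Distributed annealing [15] uses logarithmically decaying temperatures to cross the barriers of $f$ itself. The barriers considered here are created by the network and shrink over time.

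### C. Notation

The Euclidean norm is $\|\cdot\|$, and $B(x,r)$ is the open ball of radius $r$ about $x$. The stacked state is $\mathbf x=(\mathbf x_1,\dots,\mathbf x_N)$. The letters $C$ and $c$ denote positive constants that may change from line to line. The *drift* of an Itô process is the time derivative of its finite-variation part.

## II. Generalized Setup: A Penalized Diffusion

Following [1], we regard consensus as a subspace constraint enforced by a growing penalty.

### A. Time Changes

Put $s=\alpha t^{1-\tau_\alpha}/(1-\tau_\alpha)$, so that $ds=\alpha_t\,dt$. In this clock (2) becomes
$$d\mathbf x=-\nabla h(\mathbf x)\,ds-\gamma_sQ\mathbf x\,ds+\sqrt{2T_s}\,dW,\tag{5}$$
where $h(x)=\sum_nf_n(x_n)$, $Q=L\otimes I_d$, and
$$\gamma_s=\frac{\beta_t}{\alpha_t}=\gamma_1s^p,\qquad p=\frac{\tau_\alpha-\tau_\beta}{1-\tau_\alpha}>0,\qquad T_s=\frac{\alpha_t\sigma_t^2}{2}.$$
We call $T_s$ the *temperature* and set $\theta_s:=\gamma_sT_s=\beta_t\sigma_t^2/2$. Then
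$$2\lambda_2\theta_s\log s=(1+o(1))\,\kappa_t,\qquad \frac{ds}{s}=(1-\tau_\alpha)\frac{dt}{t}.\tag{6}$$
We also use the *consensus clock* $r=\int_0^s\gamma_{s'}\,ds'$, for which $\log r\sim(p+1)\log s$.

### B. Subspace-Constrained Framework

Consider (5) on $\mathbb R^M$ for a general function $h$. Use orthonormal coordinates $x=(y,u)\in\mathbb R^d\times\mathbb R^m$, $m\ge1$, in which $Q=\operatorname{diag}(0,\widehat Q)$. Here $\widehat Q$ is positive definite with smallest eigenvalue $\lambda$. Write
$$\bar h(y)=h(y,0),\qquad H(x)=h(x)+\tfrac{\gamma}{2}x^\top Qx .$$

**Assumption B.1.** $h$ is bounded and $\Lambda$-Lipschitz.

**Assumption B.2.** $T_s$ is positive, $C^1$, nonincreasing, and $O(s^{-\varepsilon_0})$ for some $\varepsilon_0>0$.

The first lemma needs only part of these assumptions.

**Lemma 8 (Consensus).** *Let $h$ be $\Lambda$-Lipschitz and let $T_s=O(s^{-\varepsilon_0})$ for some $\varepsilon_0>0$.*

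*(i) Almost surely, $\mathbf u(s)\to0$.*

*(ii) If $\theta_s\log s$ is bounded, there is $R$, depending only on $\Lambda$, $Q$, and the schedules, such that*
$$\mathbb P\big(\gamma_s\|\mathbf u(s)\|<R\text{ for all }s\ge s_1\big)\to1\quad\text{as }s_1\to\infty,$$
*uniformly over starting states at time $s_1$ with $\gamma_{s_1}\|\mathbf u(s_1)\|\le1$.*

*Proof.* In the consensus clock,
$$d\mathbf u=\big(-\widehat Q\mathbf u+O(1/\gamma)\big)\,dr+\sqrt{2T/\gamma}\,dW.$$
Part (i) follows from Lemma 14(i)–(ii) in the Appendix.

For (ii), the process $\mathbf z=\gamma\mathbf u$ satisfies $d\mathbf z=(-\widehat Q\mathbf z+g)\,dr+\sqrt{2\theta}\,dW$, with $\|g\|\le\Lambda+p\|\mathbf z\|/(s\gamma_s)$. By Lemma 14(i), there is $\omega$ such that, with probability tending to one, the noise varies by at most $\omega$ on every unit interval after the start. Take $R=2+C(\Lambda+1+\omega)$, with $C$ from Lemma 14(ii). For large $s_1$ we have $\|g\|\le\Lambda+1$ while $\|\mathbf z\|\le R$. That lemma then gives $\|\mathbf z\|\le R-1$, so the level $R$ is never reached. ∎

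### C. Reduction of DGF to This Framework

For DGF we have $\lambda=\lambda_2$, $y=N^{-1/2}\sum_nx_n$, and $\bar h(y)=f(y/\sqrt N)$.

Given $B$, replace each $f_n$ by its composition with the projection onto $\overline B$. This changes nothing inside $B$, and by Cauchy–Schwarz the new $h$ satisfies Assumption B.1 with $\Lambda=\Lambda_B$. On $\mathcal E_B$, pathwise uniqueness shows that the original solution agrees with the modified one restarted at any sufficiently large integer time. By the Markov property, it suffices to prove Theorems 4 and 7 under Assumptions B.1–B.2, for an arbitrary deterministic initial state at a time $s_0\ge1$.

## III. Convergence to Critical Points

The landscape of $\bar h$ enters the analysis only through the following property.

**Definition 9.** A compact set $K\subset\mathbb R^d$ has *escape exponent* $q\ge0$ if there are $C,c>0$ such that, for all small $T>0$ and all $w\in C^1(\mathbb R^d)$,
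$$\int_Kw^2e^{-\bar h/T}\le CT^{2-q}\int_{\mathbb R^d}\|\nabla w\|^2e^{-\bar h/T}+Ce^{-c/T}\int_{\mathbb R^d}w^2e^{-\bar h/T}.\tag{7}$$

Theorems 4 and 7 will follow from one bound on occupation times.

**Theorem 10.** *Suppose Assumptions B.1–B.2 hold and $K$ has escape exponent $q$. Then for every $D>\Lambda^2/(2\lambda)$,*
$$\int_{s_0}^\infty T_s^{\,q}\,e^{-D/\theta_s}\;\mathbb P(\mathbf y(s)\in K)\,ds<\infty .$$

### A. Intermediate Results

We first compute escape exponents. We then bound the barrier created by disagreement, and finally the total dissipation available to the process.

**Lemma 11 (Escape Exponents).** *Let $\bar h$ be Lipschitz.*

*(a) A compact set containing no critical point of $\bar h$ has escape exponent $0$.*

*(b) If $\bar h$ is $C^2$ near $y^*$ and $\nabla^2\bar h(y^*)$ has a negative eigenvalue, a small closed ball about $y^*$ has escape exponent $1$.*

*(c) If $\bar h$ is definable near $y^*$ and $y^*$ is not a local minimum, a small closed ball about $y^*$ has escape exponent $d+2$.*

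*Proof.* Let $[\,\cdot\,]_A$ denote the $L^2$ norm on $A$ with weight $e^{-\bar h/T}$. We omit $A$ when $A=\mathbb R^d$.

1\. (*Chains*) If $\|y-y'\|\le T$, integrating along translates of the segment from $y$ to $y'$ gives the unweighted estimate
$$\|w\|_{L^2(B(y,T))}\le\|w\|_{L^2(B(y',T))}+T\|\nabla w\|_{L^2(B(y,2T))}.$$
Suppose that every $y_0\in K$ starts a chain $y_0,\dots,y_n$ with
$$\|y_{i+1}-y_i\|\le T,\qquad \bar h(y_i)\le\bar h(y_0)-2Ta_i,$$
where $n$ and the $a_i$ do not depend on $y_0$. The weight varies by a bounded factor on balls of radius $2T$. Summing the estimate along the chain therefore gives
$$[w]_{B(y_0,T)}\le Ce^{-a_n}[w]_{B(y_n,T)}+CT\sum_{i<n}e^{-a_i}[\nabla w]_{B(y_i,2T)}.$$

Let $y_0$ range over a maximal $T$-separated subset of $K$. There are at most $CT^{-d}$ such points, and their balls cover $K$. Since $\|y_i-y_0\|\le iT$, a given point lies in $B(y_i,2T)$ for at most $C\min(i+1,1/T)^d$ choices of $y_0$. Taking the $\ell^2$ norm over $y_0$ yields
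$$[w]_K\le CT^{-d/2}e^{-a_n}[w]+CT[\nabla w]\sum_{i<n}e^{-a_i}\min(i+1,1/T)^{d/2}.\tag{8}$$

2\. (*Proof of (a)*) By compactness, there are $c,r_0>0$ such that all Fréchet subgradients at points within $2r_0$ of $K$ have norm at least $4c$. Let $y$ be within $r_0$ of $K$, and let $T\le r_0$. Minimize
$$y'\mapsto\bar h(y')+2c\|y'-y\|^2/T$$
over $\|y'-y\|\le T$. An interior minimizer would carry a Fréchet subgradient of $\bar h$ of norm less than $4c$. The minimizer is thus on the boundary, and $\bar h(y')\le\bar h(y)-2cT$.

Iterating produces chains with $a_i=ci$ and $n=\lfloor r_0/T\rfloor$. The sum in (8) is bounded independently of $T$, and (7) follows with $q=0$.

3\. (*Proof of (b)*) Choose a unit vector $e$ and $c,r_0>0$ with $\partial_e^2\bar h\le-4c$ on the closed ball of radius $2r_0$ about $y^*$. Let $K$ be the closed ball of radius $r_0$, and put $K^\pm=\{y\in K:\pm\partial_e\bar h(y)\le0\}$. For $y\in K^\pm$ and $0\le l\le r_0$ we have $\bar h(y\pm le)\le\bar h(y)-2cl^2$. Integrating $\nabla w$ along these segments and applying Minkowski's inequality gives
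$$[w]_{K^\pm}\le e^{-cr_0^2/T}[w]+[\nabla w]\int_0^{r_0}e^{-cl^2/T}\,dl .$$
The last integral is $O(\sqrt T)$, so $q=1$.

4\. (*Proof of (c)*) We use the triangulation theorem for functions [18, Ch. 4]: a continuous definable function on a compact definable set becomes, after a definable homeomorphism, affine on each simplex of a finite complex. Apply it on a closed ball about $y^*$.

The simplices containing $y^*$ cover a neighborhood of $y^*$. Since $y^*$ is not a local minimum, one of them has a vertex with value below $\bar h(y^*)$. Let $2\delta$ be the smallest positive difference between $\bar h(y^*)$ and a vertex value. Take $K$ inside this neighborhood, with $|\bar h-\bar h(y^*)|\le\delta$ on $K$.

Let $y_0\in K$. If $\bar h(y_0)\ge\bar h(y^*)$, follow the segment to $y^*$ and then the segment to a lower vertex. Otherwise, follow the segment to the lowest vertex of a simplex containing $y_0$. In both cases $\bar h$ is nonincreasing along the path and falls by at least $\delta$.

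In the original coordinates these paths form a bounded definable family. Their coordinates have a uniformly bounded number of monotone pieces, so their lengths are uniformly bounded. Subdividing gives chains with $n\le C/T$, $a_i=0$ for $i<n$, and $a_n=\delta/(2T)$. The coefficient of $[\nabla w]$ in (8) is then $O(T^{-d/2})$, so $q=d+2$. ∎

The next lemma is the source of the threshold constant.

**Lemma 12 (The Disagreement Barrier).** *Let $h$ be $\Lambda$-Lipschitz and $D>\Lambda^2/(2\lambda)$. There is $C=C(D,\Lambda,\lambda,m)$ such that for all $\gamma,T>0$, Borel sets $K\subset\mathbb R^d$, and $w\in C^1(\mathbb R^M)$,*
$$\int_{K\times\mathbb R^m}w^2e^{-H/T}\le Ce^{D/(\gamma T)}\left(\int_{K\times B(0,T)}w^2e^{-H/T}+T^2\int_{\mathbb R^M}\|\nabla w\|^2e^{-H/T}\right).$$

*Proof.* Put $\theta=\gamma T$, and choose $\varepsilon>0$ with $D':=(\Lambda+\varepsilon)^2/(2\lambda)<D$. Fix $y$ and a unit vector $\hat u\in\mathbb R^m$. For $\xi\ge0$ define
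$$g(\xi)=w(y,T\xi\hat u),\qquad \phi(\xi)=H(y,T\xi\hat u)/T,\qquad P(\xi)=\xi^{m-1}e^{-\phi(\xi)}.$$
For $l\ge0$, the Lipschitz bound and completion of the square give
$$\phi(\xi)-\phi(\xi+l)\le\Lambda l-\tfrac{\lambda\theta}{2}(l^2+2\xi l)\le\frac{D'}{\theta}-\varepsilon l-\lambda\theta\xi l .$$
If $\xi\ge1/2$, then $\xi+l\le\xi(1+2l)$. Since $(1+2l)^me^{-\varepsilon l}$ is bounded,
$$\int_\xi^\infty\xi'P(\xi')\,d\xi'\le Ce^{D'/\theta}\,\xi P(\xi)\int_0^\infty e^{-\lambda\theta\xi l}\,dl\le Ce^{D/\theta}P(\xi).\tag{9}$$
The last step uses $\theta^{-1}\le Ce^{(D-D')/\theta}$.

For $1/2\le\xi_0\le1\le\xi'$, Cauchy–Schwarz gives
$$g(\xi')^2\le2\xi'\Big(g(\xi_0)^2+\int_{1/2}^{\xi'}g'(\xi)^2\,d\xi\Big).$$
Multiply by $P(\xi')$, integrate over $\xi'\ge1$, and apply Fubini's theorem and (9). Averaging over $\xi_0$ then yields
$$\int_1^\infty g^2P\le Ce^{D/\theta}\Big(\int_0^1g^2P+\int_0^\infty(g')^2P\Big).$$
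Add $\int_0^1g^2P$ to both sides, use $|g'|\le T\|\nabla w\|$, and integrate over $\hat u$ and $y\in K$. ∎

**Lemma 13 (Finite Dissipation).** *Suppose Assumptions B.1–B.2 hold and $h$ is smooth with bounded derivatives of all orders. Let $\rho_s$ be the density of $\mathbf x(s)$, let $H_s$ be $H$ with $\gamma=\gamma_s$, and put*
$$I_s=\int\|\nabla H_s+T_s\nabla\log\rho_s\|^2\rho_s .$$
*Then $\int_{s_0+1}^\infty I_s\,ds\le C$, where $C$ depends on $h$ only through $\Lambda$ and a bound for $|h|$.*

*Proof.* For $s>s_0$, the density is positive, smooth, and rapidly decaying in $x$. It solves $\partial_s\rho=\nabla\cdot(\rho\nabla H_s+T_s\nabla\rho)$. Put $S_s=\int\rho_s\log\rho_s$ and $F_s=\int H_s\rho_s+T_sS_s$. Integration by parts gives the classical free-energy identity
$$\dot F_s=-I_s+\tfrac12\dot\gamma_s\,\mathbb E[\mathbf x^\top Q\mathbf x]+\dot T_sS_s.\tag{10}$$

Itô's formula gives $\mathbb E\|\mathbf x(s)\|^2\le Cs^2$. Gaussian laws maximize entropy for a given second moment, so $S_s\ge-C\log s$ for $s\ge s_0+1$. Hence $F_s$ is bounded below. Also $\dot T_sS_s\le-C\dot T_s\log s$. This bound is integrable, by integration by parts and Assumption B.2.

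By Girsanov's theorem, the relative entropy of $\rho_{s_0+1}$ with respect to the Gaussian law obtained for $h=0$ is at most $\int_{s_0}^{s_0+1}\Lambda^2/(4T_s)\,ds$. That Gaussian has bounded density, so $S_{s_0+1}\le C$ and $F_{s_0+1}\le C$.

It remains to bound the middle term of (10). For $V_s=\mathbb E\|\mathbf u(s)\|^2$, Itô's formula and Young's inequality give
$$\dot V_s\le-\lambda\gamma_sV_s+\frac{\Lambda^2}{\lambda\gamma_s}+2mT_s .$$
Divide by $s$ and integrate. Since $-\int_{s_0}^{s_2}\dot V_s\,ds/s\le V_{s_0}/s_0$ for every $s_2$, we obtain $\int_{s_0}^\infty\gamma_sV_s\,ds/s\le C$. As $\dot\gamma_s=p\gamma_s/s$, the middle term is integrable. Integrating (10) finishes the proof. ∎

### B. Convergence Analysis

*Proof of Theorem 10.* Choose $s_1\ge s_0+1$ so that $T_s\le1$ and (7) applies for $s\ge s_1$. Fix $s_2>s_1$. Let $h^\delta$ be a mollification of $h$ at radius $\delta\le T_{s_2}$. It is $\Lambda$-Lipschitz and satisfies $|h^\delta-h|\le\Lambda\delta$. Let $\mathbf x^\delta$, $\rho_s$, $H_s$, and $I_s$ refer to (5) with $h^\delta$ in place of $h$.

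For $s\in[s_1,s_2]$, set $w=\sqrt{\rho_s}\,e^{H_s/(2T_s)}$. Then
$$w^2e^{-H_s/T_s}=\rho_s,\qquad 4T_s^2\int\|\nabla w\|^2e^{-H_s/T_s}=I_s .$$
If $\|u\|\le T_s$, then $|h^\delta(y,u)-\bar h(y)|\le2\Lambda T_s$. For each such $u$, the weight $e^{-H_s/T_s}$ is therefore within a factor $e^{2\Lambda}$ of a constant multiple of $e^{-\bar h/T_s}$. Applying (7) to $w(\cdot,u)$ and integrating in $u$ gives
$$\int_{K\times B(0,T_s)}\rho_s\le CT_s^{-q}I_s+Ce^{-c/T_s}.$$
Lemma 12 now yields
$$T_s^{\,q}e^{-D/\theta_s}\,\mathbb P(\mathbf y^\delta(s)\in K)\le C\big(I_s+e^{-c/T_s}\big).$$
By Lemma 13, the integral of the right side over $[s_1,s_2]$ is bounded independently of $\delta$ and $s_2$.

By Girsanov's theorem, the relative entropy of the law of $\mathbf x$ on $[s_0,s_2]$ with respect to that of $\mathbf x^\delta$ is
$$\int_{s_0}^{s_2}\frac{\mathbb E\|(\nabla h-\nabla h^\delta)(\mathbf x(s))\|^2}{4T_s}\,ds .$$
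This tends to zero with $\delta$, because $\nabla h^\delta\to\nabla h$ boundedly almost everywhere and $\mathbf x(s)$ has a density for $s>s_0$. By Pinsker's inequality the laws converge in total variation. Let $\delta\to0$ and then $s_2\to\infty$. ∎

*Proof of Theorem 4.* We use the reduction of Section II-C. Write $\bar{\mathbf x}=\mathbf y/\sqrt N$ for the agents' average, and identify sets in the two coordinates through this scaling. Part (i) is Lemma 8(i), so it suffices to prove the other parts for $\bar{\mathbf x}$.

For (ii), choose $D$ with $\Lambda_B^2<2\lambda_2D<\liminf\kappa_t$. By (6), $e^{-D/\theta_s}\ge1/s$ for large $s$. Let $B_j$ be closed concentric balls that increase to $B$, and put
$$K_j=\{x\in B_j:\operatorname{dist}(x,\mathrm{CP}_f)\ge1/j\}.$$
Lemma 11(a), Theorem 10, and (6) show that almost surely
$$\int^\infty\mathbf 1\{\bar{\mathbf x}(t)\in K_j\}\,\frac{dt}{t}<\infty\quad\text{for every }j.\tag{11}$$
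Choose $t_j$ so that the part of this integral beyond $t_j$ is at most $2^{-j}$. The set
$$E=\bigcup_j\{t\ge t_j:\bar{\mathbf x}(t)\in K_j\}$$
then satisfies $\int_E dt/t<\infty$. On $\mathcal E_B$, the distance from $\bar{\mathbf x}(t)$ to $\mathrm{CP}_f$ tends to zero outside $E$.

For (iii), $\theta_s$ is bounded below. By Theorem 10, the total $s$-time spent in each $K_j$ is almost surely finite. The drift of $\bar{\mathbf x}$ is bounded, and by Lemma 14(i) its noise increments over unit intervals tend to zero. If a noncritical point of $B$ were a limit point, each of infinitely many close approaches would keep $\bar{\mathbf x}$ in a fixed small ball about it for a fixed positive time. Such a ball lies in some $K_j$, a contradiction. ∎

*Proof of Theorem 7.* By (4) and (6), we can choose $D>\Lambda_B^2/(2\lambda_2)$ with $T_s^{\,q}e^{-D/\theta_s}\ge1/s$ for large $s$. Define $K_j$ as above, with the claimed target set in place of $\mathrm{CP}_f$.

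Every point of $K_j$ is the center of a ball with escape exponent $q$. In case (i) this follows from Lemma 11(a)–(b), since exponent $0$ implies exponent $1$. In case (ii) it follows from Lemma 11(c). Finitely many such balls cover $K_j$. Theorem 10 again gives (11), and we conclude as before. ∎

## IV. Spurious Limits

### A. Proof of Theorem 2

Put $z_n=\gamma_s\mathbf x_n$. In the consensus clock,
$$\begin{aligned}dz_1&=(z_2-z_1-1-\operatorname{sign}z_1+e_rz_1)\,dr+\sqrt{2\theta}\,dW_1,\\ dz_2&=(z_1-z_2+\operatorname{sign}z_2+e_rz_2)\,dr+\sqrt{2\theta}\,dW_2,\end{aligned}$$
where $e_r=(p/s-2)/\gamma_s\to0$.

Consider the rectangle $[-\frac14,\frac14]\times[\frac12,\frac32]$ and, inside it, the four strips of width $\frac1{16}$ along its sides. Without the terms in $e_r$, the drift in each strip has inward normal component at least $\frac3{16}$. For a late start, this component is therefore at least $\frac18$.

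The initial state lies inside the rectangle and outside the strips. To leave the rectangle, the process must cross a strip. Doing so in time $l$ requires a noise increment of at least $\frac1{16}+\frac l8$. This is impossible without noise. It is also impossible if the noise varies by at most $\frac1{32}$ on every unit interval. By (6) and Lemma 14(i), the probability of that event tends to one as $t_0\to\infty$, provided $\limsup\kappa_t$ is small enough.

If $z$ stays in the rectangle, then $\mathbf x=z/\gamma_s\to0$. ∎

### B. Proof of Theorem 5

We make the agents' gradients disagree along a Fiedler vector, with an amplitude that oscillates in space. Every oscillation creates a barrier of nearly the height allowed by Lemma 12. We treat $d=1$ first.

1\. (*Choose parameters*) By (6), there are $a\in(0,\Lambda)$ and $\varkappa>0$ such that
$$\theta_s\le\frac{\varkappa}{\log s}\ \text{ for large }s,\qquad \varkappa<\Delta:=\frac{a^2}{2\lambda_2}.$$
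In particular $T_s=O(s^{-p})$, so Lemma 8 applies. Let $R$ be its constant.

Put $U(\varphi)=\Delta\sin^2\varphi$, and choose $\delta\in(0,\frac12)$ with
$$\Delta_1:=(1-2\delta)\big(U(\tfrac\pi2-\delta)-U(\delta)\big)>\varkappa .$$
We will take $\eta>0$ small and then consider large indices $j$. Constants implicit in $O(\cdot)$ do not depend on $\eta$ or $j$.

2\. (*Construct the objectives*) For $j\ge1$ put
$$s_j=2^j,\qquad \nu_j=\eta\gamma_{s_j},\qquad n_j=\lceil\nu_j/j^2\rceil .$$
Define $b_1=0$ and $b_{j+1}=b_j+2\pi n_j/\nu_j$. The increments are summable, so $b_j$ increases to a finite limit $x^*$. Let
$$\chi(x)=\begin{cases}\max(1+x,0),&x\le0,\\ \cos(\nu_j(x-b_j)),&b_j\le x\le b_{j+1},\\ 0,&x\ge x^*,\end{cases}$$
and $\psi(x)=\int_0^x\chi$. Then $\psi$ is bounded and $1$-Lipschitz. Moreover, $\chi$ is Lipschitz on $(-\infty,b]$ for each $b<x^*$.

Let $g_0$ be a function with $g_0'(x)=\max(-1,\min(1,x-x^*-2))$. Let $v$ be a unit vector with $Lv=\lambda_2v$, so that $\sum_nv_n=0$. Set
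$$f_n=av_n\psi+\eta^2g_0 .$$
Each $f_n$ is coercive, and for small $\eta$,
$$\Big(\sum_n\operatorname{Lip}(f_n)^2\Big)^{1/2}\le a+\eta^2\sqrt N\le\Lambda .$$
The sum $f=N\eta^2g_0$ is convex and $C^1$, with $f'(x^*)=-N\eta^2$.

3\. (*Reduce to one variable*) Fix a large $j$. Consider times $s\in[s_j,s_{j+1}]$ at which $\gamma_s\|\mathbf u\|\le R$. Define
$$\varphi=\nu_j(\bar{\mathbf x}-b_j),\qquad \zeta=\sum_nv_n\mathbf x_n,\qquad k_s=\frac{\nu_j^2}{N\gamma_s}.$$
Since $2^{-p}\eta\le\nu_j/\gamma_s\le\eta$, we have
$$\nu_j|\mathbf x_n-\bar{\mathbf x}|=O(\eta),\quad \gamma_s\zeta=O(1),\quad k_s/\gamma_s=O(\eta^2),\quad \nu_j\eta=O(k_s).\tag{12}$$

Suppose all agents lie in $[b_j,b_{j+1}]$. Then
$$\chi(\mathbf x_n)=\cos\varphi-\nu_j(\mathbf x_n-\bar{\mathbf x})\sin\varphi+O(\eta^2).$$
Using $\sum_nv_n=0$ and $\sum_nv_n^2=1$ in (5), we obtain
$$\begin{aligned}d\varphi&=k_s\big(a\gamma_s\zeta\sin\varphi+O(\eta)\big)\,ds+\sqrt{2k_s\theta_s}\,dW',\\ d\zeta&=\big(-\lambda_2\gamma_s\zeta-a\cos\varphi+O(\eta)\big)\,ds+\sqrt{2T_s}\,dW'',\end{aligned}$$
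where $W'$ and $W''$ are independent Brownian motions.

We eliminate the fast variable $\zeta$ by passing to
$$\Phi=\varphi+\frac{ak_s}{\lambda_2}\,\zeta\sin\varphi=\varphi+O(\eta^2).$$
In Itô's formula for $\Phi$, the two terms $\pm ak_s\gamma_s\zeta\sin\varphi$ cancel. The term $-a\cos\varphi$ in $d\zeta$ contributes $-k_sU'(\varphi)$. By (12), differentiating $\sin\varphi$ contributes $O(\eta^2k_s)$ to the drift. Differentiating $k_s$ contributes $O(k_s/(s\gamma_s))$, which is $O(\eta k_s)$ for large $j$. Hence
$$\text{drift of }\Phi=-k_s\big(U'(\Phi)+O(\eta)\big),\qquad \frac{d\langle\Phi\rangle}{ds}=2k_s\theta_s\big(1+O(\eta^2)\big).\tag{13}$$
For small $\eta$, these formulas hold whenever $\pi\le\Phi\le\pi n_j+\pi/2$, because all agents then lie in $[b_j,b_{j+1}]$.

4\. (*Bound the rate of crossing*) Put $\vartheta=\varkappa/\log s_j$, $\mu=(1-2\delta)/\vartheta$, and $J(\xi)=e^\xi-1-\xi$. Define
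$$\Psi(\varphi)=\begin{cases}0,&\varphi\le\delta,\\ J\big(\mu(U(\varphi)-U(\delta))\big),&\delta\le\varphi\le\frac\pi2-\delta.\end{cases}$$
This function is nonnegative, $C^1$, and piecewise $C^2$, so Itô's formula applies to it.

Let $1\le i\le n_j$. For small $\eta$, the quadratic variation rate in (13) is at most $2(1+\delta)k_s\vartheta$. We also have $J''=J'+1$ and $(1+\delta)\vartheta\mu\le1-\delta$. When $\Phi-i\pi\in[\delta,\frac\pi2-\delta]$, the drift of $\Psi(\Phi-i\pi)$ is therefore at most
$$k_s\mu J'\Big(-\delta(U')^2+C\eta U'+2\vartheta|U''|\Big)+k_s\mu(U')^2 .$$
On this interval $U'$ is bounded below by a positive constant. The expression in large parentheses is thus negative for small $\eta$ and large $j$. Since $\Psi$ vanishes to the left of $\delta$,
$$\text{drift of }\Psi(\Phi-i\pi)\le Ck_s/\vartheta\le Cj\nu_j\qquad\text{whenever }\Phi\le i\pi+\tfrac\pi2-\delta.\tag{14}$$

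5\. (*Count the barriers*) Start the process at a time $s_{j_0}$, with $j_0$ large, from a state satisfying
$$\bar{\mathbf x}<0,\qquad \gamma_{s_{j_0}}\|\mathbf u\|<1.\tag{15}$$
Let $s_R$ be the first time at which $\gamma_s\|\mathbf u\|=R$. For $j\ge j_0$, let $A_j$ be the event that $s_R>s_j$, that $\bar{\mathbf x}(s_j)\le b_j$, and that $\bar{\mathbf x}$ reaches $b_{j+1}$ during $[s_j,\min(s_{j+1},s_R)]$.

Restrict to the event that $s_R>s_j$ and $\bar{\mathbf x}(s_j)\le b_j$, which is determined at time $s_j$. On it, $\Phi(s_j)<1$. For each $i\le n_j$, consider the interval between the first hitting times of $i\pi$ and of $i\pi+\frac\pi2-\delta$ by $\Phi$, both capped at $\min(s_{j+1},s_R)$. These intervals do not overlap, so their total length is at most $s_j$.

On the $i$th interval, $\Psi(\Phi-i\pi)$ starts at zero and ends at a nonnegative value. On $A_j$ the process $\Phi$ exceeds $2\pi n_j-1$, so the final value is $\Psi(\frac\pi2-\delta)$ for every $i$. Take expectations in Itô's formula, use (14), and sum over $i$. This gives
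$$n_j\,\Psi(\tfrac\pi2-\delta)\,\mathbb P(A_j)\le Cj\nu_js_j .$$
For large $j$ we have $\Psi(\frac\pi2-\delta)=J(\Delta_1/\vartheta)\ge\frac12s_j^{\Delta_1/\varkappa}$. Since $n_j\ge\nu_j/j^2$,
$$\mathbb P(A_j)\le Cj^3\,2^{-j(\Delta_1/\varkappa-1)}.$$

This bound is summable because $\Delta_1>\varkappa$. Together with Lemma 8(ii), it shows that for large $j_0$, with probability at least $1/2$, we have $s_R=\infty$ and no $A_j$ occurs. Induction on $j$ then gives $\bar{\mathbf x}(s)<x^*$ for all $s\ge s_{j_0}$.

From any initial condition at an earlier time, (15) holds at time $s_{j_0}$ with positive probability. Indeed, by Girsanov's theorem the law of the state is equivalent to a nondegenerate Gaussian law. Hence $\limsup\bar{\mathbf x}\le x^*$ with positive probability.

6\. (*Identify the limit*) Fix $b<x^*$. The function $\chi$ is Lipschitz on a slightly larger half-line than $(-\infty,b]$, and $\mathbf u\to0$ almost surely. At late times, the drift of $\bar{\mathbf x}$ is therefore $\eta^2+o(1)$ whenever $\bar{\mathbf x}\le b$. Lemma 14(iii) gives $\liminf\bar{\mathbf x}\ge b$ almost surely. Letting $b\uparrow x^*$ and using Step 5 proves the theorem for $d=1$.

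For $d>1$, take
$$f_n(x)=av_n\psi(x^{(1)})+\eta^2\sum_{i=1}^dg_0(x^{(i)}),$$
with $a+\eta^2\sqrt{Nd}\le\Lambda$. The coordinates decouple, and the first behaves as above. In every other coordinate the average has drift $-\eta^2g_0'+o(1)$. By Lemma 14(iii), it converges almost surely to the minimizer of $g_0$. ∎

## V. Conclusions

With nonsmooth objectives, vanishing disagreement among agents can hold DGF at a noncritical point forever. For power-law weights with $\tau_\alpha<1$, we found the worst-case noise level at which this ceases to happen, including its constant. The graph enters only through its algebraic connectivity. Above that level, bounded trajectories converge essentially to limiting critical points, with no regularity beyond local Lipschitz continuity.

We have not treated the boundary case $\kappa_t\to\Lambda^2$, the exponent $\tau_\alpha=1$, or discrete-time algorithms. We also leave open whether the exceptional times in Theorem 4(ii) can be removed when $\beta_t\sigma_t^2\to0$.

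## Appendix

**Lemma 14.** *Let $Z$ be a continuous local martingale in $\mathbb R^M$ whose coordinates have quadratic variation rate at most $2v(r)$, with $v$ deterministic. Put*
$$\operatorname{osc}(r_1)=\sup\{\|Z(r')-Z(r)\|:r_1\le r\le r'\le r+1\}.$$

*(i) If $\limsup v(r)\log r<\omega^2/(32M)$, then $\mathbb P(\operatorname{osc}(r_1)\le\omega)\to1$ as $r_1\to\infty$. If $v(r)\log r\to0$, then $\operatorname{osc}(r_1)\to0$ almost surely.*

*(ii) Let $A$ be symmetric with smallest eigenvalue $\lambda>0$. If $dz=(-Az+g)\,dr+dZ$, then*
$$\|z(r)\|\le e^{-\lambda(r-r_1)}\|z(r_1)\|+C\Big(\sup_{[r_1,r]}\|g\|+\operatorname{osc}(r_1)\Big),$$
*where $C$ depends only on $A$.*

*(iii) Let $M=1$, $v(r)\log r\to0$, and $dz=g\,dr+dZ$. Almost surely, if at all late times $g\le-c<0$ whenever $z\ge b$, then $\limsup z\le b$.*

*Proof.* By the exponential martingale inequality, a given coordinate moves more than $\omega/(2\sqrt M)$ from its initial value during $[r,r+2]$ with probability at most
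$$2\exp\Big(-\frac{\omega^2}{32M\sup_{[r,r+2]}v}\Big).$$
Summing over coordinates and over $r=r_1,r_1+1,\dots$ proves the first claim in (i). The second follows because $\operatorname{osc}$ is nonincreasing.

For (ii), use variation of constants. Integration by parts writes the noise term as
$$e^{-A(r-r_1)}(Z(r)-Z(r_1))+\int_{r_1}^rAe^{-A(r-r')}(Z(r)-Z(r'))\,dr',$$
and $\|Z(r)-Z(r')\|\le(1+r-r')\operatorname{osc}(r_1)$.

For (iii), on a late interval of length $l$ spent above $b$, the increment of $z$ is at most $-cl+o(1)(1+l)$. So $z$ cannot remain above $b$ forever, and the heights of its later excursions above $b$ tend to zero. ∎

**Remark 15 (Boundedness).** Under Assumptions A.1–A.4, suppose that $\langle x,\nabla f_n(x)\rangle\ge c\|x\|$ for every $n$ and almost every $x$ outside some ball. In the clock $s$, the process $(1+\|\mathbf x\|^2)^{1/2}$ has drift bounded above, and its quadratic variation rate is at most $2T_s$. Hence there is no explosion. At late times its drift is at most $-c/2$ above a fixed level. Lemma 14(iii) then gives $\mathbb P(\mathcal E_B)=1$ for all sufficiently large balls $B$ about the origin.
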